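Claude

*Autonomous unpublished manuscript*

Research Note

# How many facets with small coefficients can be guaranteed for the 0–1 knapsack polyhedron?

**KEYWORDS** 0–1 integer programming; Facet; Knapsack problem; Independence system.

**Abstract.** Kianfar, Kianfar, and Rafiee generate one facet with 0–1 coefficients for a full-dimensional 0–1 knapsack polyhedron. We show how far such a guarantee can be improved, whatever the running time. If the polyhedron has at least three non-trivial facets, then three of them have 0–1 coefficients. A fourth need not exist, even when there are exponentially many facets. Larger coefficients help very little: for every $q\ge2$, some knapsack polyhedron has only $O(\log^2 q)$ non-trivial facets with coefficients in $\{0,\dots,q\}$ and is not described by them. Conversely, a full-dimensional 0–1 polyhedron defined by any number of knapsack constraints has $\Omega(\log q/\log\log q)$ such facets, unless it has no other non-trivial facets. For this larger class the bound is tight up to the factor $\log\log q$.

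## 1. Introduction

Kianfar et al. [1] gave a method that finds one facet of the 0–1 knapsack polyhedron in linear time from sorted weights. The method outputs only inequalities with 0–1 coefficients, and its authors note that other orders of the variables may give other inequalities. This raises two questions. How many facets with 0–1 coefficients can any method guarantee? How does this number grow if coefficients up to $q$ are allowed?

Balas [2], Hammer et al. [3], and Wolsey [4] characterized the knapsack facets with 0–1 coefficients; see [5] for a survey. Nemhauser and Trotter [6] extended clique facets to independence systems. Padberg [7] and Wolsey [8] developed the sequential lifting used below. Alon and Vũ [9] showed that facets of 0–1 polytopes in dimension $n$ can need coefficients of size $n^{(1/2-o(1))n}$; see also [10]. Chen and Dai [11] and Chen and Zhu [12] used a sequence due to Gu to build knapsack facets with exponential coefficients. These constructions exhibit a large facet, but they do not limit the number of small facets of the same polyhedron. Laurent and Sassano [13] described superincreasing 0–1 knapsack polyhedra by $O(n)$ facets, all with 0–1 coefficients. Gupte [14] obtained $O(n)$ facets with coefficients that can be exponential, but for general integer variables. To our knowledge, the two questions above have not been studied.

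In this note, we answer the first question exactly: the number is three. For the second, we show that the number lies between $\Omega(\log q/\log\log q)$ and $O(\log^2q)$. If arbitrarily many knapsack constraints are allowed, the lower bound still holds and the upper bound drops to $O(\log q)$. The upper bounds come from complete descriptions of two families of polyhedra that have few facets and exponentially large coefficients. No complexity assumption is used.

## 2. Limits of guaranteed facet generation

Let $N$ be a finite set of items and let

$$X=\{x\in\{0,1\}^N: Ax\le b\},\qquad A\ge0. \tag{1}$$

We call $X$ an *independence system*, and a *knapsack set* if $A$ has one row. Throughout, $X$ contains all unit vectors and $X\ne\{0,1\}^N$. In particular, $conv(X)$ is full dimensional. The $\ge$ form used in [1] is obtained by complementing the variables. We identify subsets of $N$ with their incidence vectors, and write $\pi(S)=\sum_{j\in S}\pi_j$, $S+j=S\cup\{j\}$, and $S-j=S\setminus\{j\}$. Logarithms have base 2.

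A facet is *non-trivial* if it is not defined by $x_j\ge0$ or $x_j\le1$. Such a facet has a unique form $\pi x\le\pi_0$ in which the $\pi_j$ are non-negative integers with greatest common divisor 1. Its *height* is $\max_{j\in N}\pi_j$; the right-hand side is not counted. A point of $X$ is *tight* if it satisfies the inequality at equality. Every item belongs to some tight point of a non-trivial facet.

For an integer $q\ge1$, let $f_q(X)$ be the number of non-trivial facets of height at most $q$. Define

$$g(q)=\min\{f_q(X): X \text{ is a knapsack set and } conv(X) \text{ has a facet of height}>q\}.$$

Define $G(q)$ in the same way over all independence systems, so that $G(q)\le g(q)$. Thus $g(q)$ is the largest $K$ for which a method restricted to coefficients in $\{0,\dots,q\}$ can always return $K$ non-trivial facets, or all of them if there are fewer. The result of [1] gives $g(1)\ge1$.

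**Theorem 1.** We have $g(1)=G(1)=3$. For every $q\ge16$,

$$\frac{2\log q}{\log\log q}-3<G(q)\le 6\log q+12,\qquad G(q)\le g(q)\le(\log q+4)^2.$$

We prove the lower bounds first and then give three examples.

### 2.1. Lower bounds

We recall sequential lifting [7,8]. Let $(J,U,Z)$ be a partition of $N$ with $U+j\in X$ for all $j\in J$, and put

$$X(J,U)=\{S\subseteq J:S\cup U\in X\}.$$

Start with a non-trivial facet $\pi x\le\pi_0$ of $conv(X(J,U))$, with the variables in $U$ fixed at 1 and those in $Z$ fixed at 0. Release the variables of $U$ one at a time, and then those of $Z$. When $x_j$ is released, let $\zeta$ be the maximum of the current left-hand side with $x_j$ switched to its other value and the unreleased variables still fixed.

- If $j\in U$, set $\pi_j=\zeta-\pi_0$ and replace $\pi_0$ by $\zeta$.
- If $j\in Z$, set $\pi_j=\pi_0-\zeta$.

Each step gives a non-negative integer coefficient, keeps the old tight points, and adds an affinely independent one. The result is a non-trivial facet of $conv(X)$.

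A *minimal cover* is a minimal set $D\notin X$. Lifting $x(D)\le|D|-1$ with $J=D$ and $U=\emptyset$, in any order, gives a *lifted cover facet* of $D$. For $z\in D$, the set $D-z$ is tight. Hence, for $j\notin D$,

$$D-z+j\in X\ \Longrightarrow\ \pi_j=0\text{ in every lifted cover facet of }D. \tag{2}$$

**Proposition 1.** Let $X$ be an independence system and $q\ge1$. If some lifted cover facet has height greater than $q$, then $f_q(X)\ge q+2$.

**Proof.** Let $C$ be a smallest minimal cover that has a lifted cover facet of height greater than $q$. Let $z\notin C$ have coefficient at least $q+1$ in this facet. By validity,

$$|S\cap C|\le|C|-q-2\quad\text{whenever } z\in S\in X. \tag{3}$$

Let $D_1,\dots,D_r$ be the minimal covers with $z\in D_i\subseteq C+z$. For $c\in C$, the set $C-c$ is in $X$, while $C-c+z$ is not by (3). So $r\ge1$. Now delete from $C+z$ one element of each $D_i-z$. This destroys $C$ and every $D_i$, so the remaining set is in $X$. It contains $z$, and (3) gives $r\ge q+2$.

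Applying (3) to $D_i-c$ with $c\in D_i-z$ gives $|D_i|\le|C|-q<|C|$. By the choice of $C$, every lifted cover facet of $D_i$ has height at most $q$. Moreover, for $j\in C\setminus D_i$, the set $D_i-z+j$ is a proper subset of $C$ and is therefore in $X$. By (2), the support of such a facet meets $C+z$ exactly in $D_i$. Hence $D_1,\dots,D_r$ give $r$ different facets. $\square$

Consequently, if the facets of height at most $q$ fail to cut off some 0–1 point outside $X$, then $f_q(X)\ge q+2$. The next proposition also applies when they cut off all such points.

**Proposition 2.** Let $X$ be an independence system, $q\ge1$, and $K=f_q(X)$. If $conv(X)$ has a facet of height greater than $q$, then $q<K^{(K+3)/2}$.

**Proof.** This is clear if $K\ge q+2$. By Proposition 1, we may therefore assume that all lifted cover facets are among the $K$ facets of height at most $q$. In particular, $K\ge1$.

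We first show an exchange property: *for $I\in X$ and $z\notin I$, deleting at most $K$ elements of $I$ from $I+z$ gives a set in $X$.* Every minimal cover $D\subseteq I+z$ contains $z$. By (2), the support of its lifted cover facets meets $I+z$ exactly in $D$. So there are at most $K$ such covers, and it suffices to delete one element of each $D-z$.

Let $Q$ be the polytope defined by $0\le x\le1$ and the $K$ facets. Since a facet is missing, $Q$ has a vertex $x^*\notin conv(X)$. Let $J$, $U$, and $Z$ index the coordinates of $x^*$ that are fractional, 1, and 0, respectively. A vertex has $|N|$ linearly independent active constraints, so $|J|\le K$.

The lifted cover facets imply $x^*(D)\le|D|-1$ for every minimal cover $D$. Hence $U\in X$, and $U+j\in X$ for all $j\in J$. Since $x^*\notin conv(X)$, the set $J$ is non-empty and the restriction of $x^*$ to $J$ violates a non-trivial facet $\pi x\le\pi_0$ of $conv(X(J,U))$.

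The vector $\pi$ is proportional to the vector of signed maximal minors of a $(|J|-1)\times|J|$ matrix with entries $0,\pm1$. Hadamard's inequality gives $\pi_j\le K^{(K-1)/2}$ for $j\in J$. Therefore,

$$\delta:=\pi(J)-\pi_0\le H:=K^{(K+1)/2}.$$

Now lift this facet. Releasing a variable of $U$ raises the sum of the coefficients and the right-hand side by the same amount, so their difference remains $\delta$. Since $\zeta$ is at most the sum of the current coefficients, each variable of $U$ receives a coefficient of at most $\delta$. Thus all coefficients on $J\cup U$ are at most $H$.

The final facet has a tight set $I\subseteq J\cup U$. For $z\in Z$, the exchange property and validity give $\pi_z\le KH$. So its height is at most $KH$. It is violated by $x^*$, because $x^*$ equals 1 on $U$ and 0 on $Z$. Hence it is not one of the $K$ facets defining $Q$, and $q<KH$. $\square$

In particular, if $conv(X)$ has $F$ non-trivial facets, then all of them have height at most $F^{(F+3)/2}$, whatever the dimension. To see this when the largest height $h$ is at least 2, apply Proposition 2 with $q=h-1$ and $K\le F-1$.

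### 2.2. Exponentially many facets, of which $q+2$ are small

Our first example shows that Proposition 1 is tight for every $q$. It is built on a special $(1,k)$-configuration of Padberg [15]. For $t=q+2$ and $m\ge2$, let $X$ be defined by

$$\sum_{j=1}^m x_j+(m+1)\sum_{i=1}^t y_i+\big((t-1)(m+1)+2\big)z\le t(m+1)+1. \tag{4}$$

**Proposition 3.** For the knapsack set (4), the non-trivial facets of height at most $q$ are exactly the $q+2$ inequalities $z+y_i\le1$. There are at least $2^m-m-1$ other non-trivial facets.

**Proof.** Let $M$ and $T$ be the sets of $x$-items and $y$-items. The maximal sets of $X$ are $M+z$, the sets $(T-i)\cup M$ for $i\in T$, and the sets $T+j$ for $j\in M$. Each pair $\{z,y_i\}$ is a minimal cover, and by (2) its lifted cover facet is $z+y_i\le1$.

Let $\pi$ and $\pi_0$ give a non-trivial facet, and put $\delta=\pi(T)+\pi(M)-\pi_0$.

Suppose $\delta\le0$. Then the facet is valid for all 0–1 solutions of $z+y_i\le1$, $i\in T$. This system is totally unimodular, so together with the bounds it describes their convex hull. That hull contains $conv(X)$, so the facet is also one of its facets. It is therefore one of the inequalities $z+y_i\le1$.

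Suppose $\delta\ge1$. Validity at $(T-i)\cup M$ gives $\pi_i\ge\delta$ for all $i\in T$. Some tight set contains $z$, so $M+z$ is tight. Hence

$$\pi_z=\pi(T)-\delta\ge(t-1)\delta\ge q+1.$$

Finally, for $S\subseteq M$ with $|S|\ge2$, lift $x(S)\le1$ with $J=S$ and $U=T$. If $i\in T$ is released first, then $(T-i)\cup S$ is tight. Since $(T-i)\cup M\in X$, the coefficients on $M\setminus S$ are zero. So different sets $S$ give different facets, none of the form $z+y_i\le1$. $\square$

For $q=1$, the method of [1] can thus reach at most three non-trivial facets of this polyhedron, over all orders of the variables.

### 2.3. A knapsack polyhedron with few facets and exponential height

For large $q$, far fewer than $q+2$ facets can be guaranteed. Let $L\ge2$, $b=2\cdot3^{L+1}$, and $r_i=7\cdot3^{i-1}-1$. Let $X$ be defined by

$$\sum_{i=0}^L3^i(x_i+x_i')+\sum_{i=1}^L(b-r_i)y_i\le b. \tag{5}$$

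Call $x_i$ and $x_i'$ the *light items of level $i$*. All light items fit together. No two $y$-items do, since $r_i<b/2$.

If $y_i=1$, the remaining capacity is $r_i$, which excludes all levels above $i$. One item of level $i$ fits together with all lower levels. Taking both leaves capacity $3^{i-1}-1$, which is exactly the total weight of the levels below $i-1$. So there are three maximal sets with $y_i=1$. Each consists of $y_i$ and all light items of levels $0,\dots,i$, except for

$$x_i,\qquad\text{or }x_i',\qquad\text{or both }x_{i-1}\text{ and }x_{i-1}'. \tag{6}$$

For a non-negative vector $w=(w_i,w_i')_{i=0}^L$, put $\sigma_i(w)=w_i+w_i'$ and, for $i\ge1$,

$$\mu_i(w)=\min\{w_i,\ w_i',\ \sigma_{i-1}(w)\}.$$

By (6), the following inequality is valid and has, for each $i$, a tight point with $y_i=1$:

$$\sum_{i=0}^L(w_ix_i+w_i'x_i')+\sum_{i=1}^L\Big(\mu_i(w)+\sum_{k>i}\sigma_k(w)\Big)y_i\le\sum_{i=0}^L\sigma_i(w). \tag{7}$$

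Call $w$ a *chain* if, for some $0\le s\le t\le L$,

$$(w_s,w_s')\in\{(1,0),(0,1)\},\qquad w_i=w_i'=2^{i-s-1}\quad(s<i\le t),$$

and all other entries are zero. There are $(L+1)(L+2)$ chains. A chain satisfies $w_i=w_i'=\sigma_{i-1}(w)$ for $s<i\le t$.

**Proposition 4.** For the knapsack set (5), every non-trivial facet is defined by $\sum_iy_i\le1$ or by Inequality (7) for a chain $w$. Every chain gives a facet, and one of these has height $2^{L+1}-3$.

**Proof.** Consider a non-trivial facet other than $\sum_iy_i\le1$. It has a tight point with $y=0$, so the set of all light items is tight. It also has a tight point with $y_i=1$ for each $i$. Hence it has the form (7) for some $w\ne0$.

We construct a direction $\rho$ in which $w$ can be perturbed. Let $s$ be the lowest level with $\sigma_s(w)>0$. Give $\rho$ the value 1 on one item of level $s$ on which $w$ is positive. Then, for $i=s+1,\dots,L$ in turn, if $\sigma_{i-1}(w)=\mu_i(w)$, give $\rho$ the value $\sigma_{i-1}(\rho)$ on each item of level $i$ whose $w$-value is $\mu_i(w)$. All other entries of $\rho$ are zero. This vector has two properties.

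(a) The support of $\rho$ lies in that of $w$. Indeed, if $\rho$ is non-zero on level $i>s$, then $\sigma_{i-1}(\rho)>0$. By induction, $\mu_i(w)=\sigma_{i-1}(w)>0$, so $w$ is positive on both items of level $i$.

(b) For each $i\ge1$, the terms that attain the minimum $\mu_i(w)$ have a common value at $\rho$. For $i>s$ this holds by construction. For $i\le s$ these terms vanish at $w$, and hence at $\rho$.

For small $\varepsilon>0$, Property (a) gives $w\pm\varepsilon\rho\ge0$, and Property (b) gives

$$\mu_i(w+\varepsilon\rho)+\mu_i(w-\varepsilon\rho)=2\mu_i(w).$$

So the facet is the average of the valid inequalities (7) for $w\pm\varepsilon\rho$. Both must be multiples of it, and after rescaling we have $w=\rho$. If $w$ is non-zero on a level $i>s$, then both entries of that level are positive by the proof of (a). By construction, both equal $\sigma_{i-1}(w)$. Thus $w$ is a chain.

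Conversely, let $w$ be a chain. Take any equation satisfied by all tight points of (7), and let $\alpha$ be its coefficients on the light items. Every set of light items containing the support of $w$ is tight. Hence $\alpha$ vanishes outside this support, and the right-hand side is the sum of the entries of $\alpha$.

For $s<i\le t$, all three sets in (6) are tight, so $\alpha_i=\alpha_i'=\sigma_{i-1}(\alpha)$. Therefore $\alpha$ is a multiple of $w$. A tight point with $y_i=1$ then determines the coefficient of $y_i$. The equation is thus a multiple of (7) written as an equality, so (7) defines a facet.

For $s=0$ and $t=L$, one coefficient equals 1. The largest is that of $y_1$, namely $1+\sum_{k=2}^L2^k=2^{L+1}-3$. $\square$

For example, $L=2$ gives the knapsack constraint

$$x_0+x_0'+3x_1+3x_1'+9x_2+9x_2'+48y_1+34y_2\le54$$

and the facet $x_0+x_1+x_1'+2x_2+2x_2'+5y_1+2y_2\le7$.

### 2.4. Several constraints

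The count in Proposition 4 is quadratic because a chain can begin and end at any level. With several constraints, one end can be fixed. For $L\ge1$, take variables $u_i,v_i$ for $0\le i\le L$ and $c_i,d_i$ for $0\le i<L$. Let $X$ be defined by

$$\begin{aligned}
&u_0+v_0\le1,\\
&u_i+c_i\le1,\qquad u_i+d_i+u_{i+1}\le2,\\
&v_i+d_i\le1,\qquad v_i+c_i+v_{i+1}\le2\qquad(0\le i<L).
\end{aligned} \tag{8}$$

Define affine functions

$$s_0=1-u_0-v_0,\qquad s_{i+1}=2s_i+2-c_i-d_i-u_{i+1}-v_{i+1},$$

and consider the inequalities

$$d_i+u_{i+1}\le1+s_i,\qquad c_i+v_{i+1}\le1+s_i\qquad(0\le i<L). \tag{9}$$

**Proposition 5.** For the independence system (8), $conv(X)$ is described by the bounds and the $6L+1$ inequalities (8) and (9). It has a facet of height $2^{L-1}$.

**Proof.** When $i$ is fixed, we omit this index and use primes for the index $i+1$.

*Validity.* We show by induction that $s\ge(1-u)(1-v)$ on $X$. For $i=0$, equality holds. If the claim holds for $i$, then $v+d\le1$ gives

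$$d\le ud+(1-u)(1-v)\le ud+s.$$

Similarly, $c\le vc+s$. By (8), at most one of $ud$, $vc$, and $u'v'$ equals 1. Therefore,

$$s'\ge2-ud-vc-u'-v'\ge1+u'v'-u'-v'=(1-u')(1-v').$$

This completes the induction. It also gives $d+u'\le ud+u'+s\le1+s$. The second inequality in (9) is symmetric.

*Completeness.* Take a real point satisfying the bounds, (8), and (9). We have $s_0\ge0$, and adding the two inequalities (9) gives $s'\ge0$. Also, $s\ge1-u-v$ for all $i$. This is an equality for $i=0$. If it holds for $i$, then $c+d\le2-u-v\le1+2s$, which gives $s'\ge1-u'-v'$. For every $i$, put

$$e=\min\{s,\ 1-u,\ 1-v\},\qquad p=e+u+v-1.$$

The four numbers $e$, $p$, $u-p=1-v-e$, and $v-p=1-u-e$ are non-negative and have sum 1.

Following the technique of Zuckerberg [16], we represent each variable by a finite union of intervals in $[0,1)$ whose measure is the value of the variable. We name each set by the corresponding capital letter. We will choose the sets so that the 0–1 vector recording the membership of any point of $[0,1)$ satisfies (8). The given point is then an average of points of $X$.

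We also require $U\cap V$ to have measure $p$. Since $p_0=0$, we start with disjoint sets $U_0$ and $V_0$.

Suppose $U$ and $V$ have been chosen. The complement $E$ of $U\cup V$ has measure $e$. Put $\alpha=\max\{0,d-e\}$ and $\beta=\max\{0,c-e\}$. Since $d\le1-v$, there is a set $R\subseteq U\setminus V$ of measure $\alpha$. Let $D$ consist of $R$ and a subset of $E$ of measure $d-\alpha$. Likewise, let $C$ consist of a set $T\subseteq V\setminus U$ of measure $\beta$ and a subset of $E$ of measure $c-\beta$. Then

$$U\cap C=V\cap D=\emptyset,\qquad U\cap D=R,\qquad V\cap C=T.$$

It remains to choose $U'$ disjoint from $R$ and $V'$ disjoint from $T$. We claim that

$$u'\le1-\alpha,\qquad v'\le1-\beta,\qquad p'\le1-\alpha-\beta. \tag{10}$$

For the first inequality, it suffices to show $d+u'\le1+e$. This is (9) if $e=s$. It is $u+d+u'\le2$ if $e=1-u$. It follows from $v+d\le1$ and $u'\le1$ if $e=1-v$. The second inequality is symmetric.

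Since $p'\le\min\{u',v'\}$, the third follows from the first two if $\alpha=0$ or $\beta=0$. Otherwise $e<d\le1-v$ and $e<c\le1-u$, so $e=s$. Then

$$p'\le s'+u'+v'-1=1+2s-c-d=1-\alpha-\beta.$$

By (10), we can choose a set $W$ of measure $p'$ outside $R\cup T$. Arrange the complement of $W$ in a line, with $T$ first and $R$ last. Let $U'$ consist of $W$ and the initial piece of measure $u'-p'$. Let $V'$ consist of $W$ and the final piece of measure $v'-p'$. The two pieces are disjoint because $e'\ge0$. By (10), the first misses $R$ and the second misses $T$. This completes the construction.

*Height.* Set $u_L=1$ and all other variables to $1/2$. Then $s_i=0$ for $i<L$. This point satisfies every inequality of the description except $d_{L-1}+u_L\le1+s_{L-1}$. That inequality is therefore irredundant and defines a facet. Its coefficients are integers, that of $u_L$ is 1, and the largest is that of $u_0$, namely $2^{L-1}$. $\square$

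**Proof of Theorem 1.** Suppose an independence system has $f_1(X)\le2$. By Proposition 1, all its lifted cover facets have height 1. They cut off every 0–1 point outside $X$, so $X$ is defined by at most two inequalities with 0–1 coefficients. A 0–1 matrix with at most two rows is totally unimodular. Hence these inequalities and the bounds describe $conv(X)$, and no facet has height greater than 1. This proves $G(1)\ge3$, and Proposition 3 gives $g(1)\le3$.

Now let $q\ge16$ and $K=G(q)$. If $K\ge\log q$, the lower bound holds because $\log\log q\ge2$. Otherwise, Proposition 2 gives $\log q<\frac12(K+3)\log\log q$, which is the lower bound.

Proposition 5 with $L=\lfloor\log q\rfloor+2$ gives a facet of height greater than $q$ and at most $6L$ other non-trivial facets. So $G(q)\le6\log q+12$.

Proposition 4 with $L=\lceil\log q\rceil+1$ gives a facet of height at least $4q-3>q$ and at most $(L+1)(L+2)$ other non-trivial facets. So $g(q)\le(\log q+4)^2$. $\square$

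## 3. Conclusion

The guarantee of one knapsack facet with 0–1 coefficients can be raised to three, whenever three non-trivial facets exist, and no further. To guarantee $K$ facets, a method must sometimes output coefficients of size $2^{\Omega(\sqrt K)}$ for one knapsack constraint, and $2^{\Omega(K)}$ for arbitrarily many. Coefficients of size $2^{O(K\log K)}$ always suffice, independently of the number of variables. These statements concern the existence of facets; we have not studied the time needed to find them. Two gaps remain open: a factor of order $\log\log q$ for $G(q)$, and a factor of order $\log q\log\log q$ for $g(q)$.
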